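# A SHORT PROOF OF THE LOCAL ASYMPTOTIC MINIMAX THEOREM FOR ASYMMETRIC LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Takagi obtained the local asymptotic minimax risk bound for asymmetric loss functions, together with the expansion that every estimator attaining it must satisfy. We derive both results from one inequality for a weak limit point of the estimator and the central sequence. The proof is self-contained and uses no truncation, asymptotic sufficiency or randomization. Two of the original conditions on the loss function are not needed.

*AMS subject classifications.* Primary 62F12, 62C20; secondary 62E20.

*Key words and phrases.* Local asymptotic minimax risk, asymmetric loss function, local asymptotic normality, Fatou's lemma.

## 1. Introduction.

Local asymptotic minimax risk is a standard criterion for comparing sequences of estimators. Under local asymptotic normality (LAN), Hájek (1972) found its lower bound for symmetric loss functions and showed that, for a real parameter, all estimators attaining the bound are asymptotically equivalent. Asymmetric loss functions were studied by Lepskii (1987). Takagi (1994, Theorem 4.1) extended both of Hájek's results to them, and Bhattacharya and Basu (2006) applied his method to mixed normal limits.

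Takagi's proof rests on four lemmas. Two, whose proofs are referred to Hájek (1972), replace the estimator by a randomized function of a normal variable, through asymptotic sufficiency and a quantile transformation. The other two bound a Bayes risk in which both the loss and the prior are truncated. Truncation moves the minimizer of an asymmetric risk, so further assumptions and estimates are needed to follow it.

Other proofs are known for the lower bound alone. Van der Vaart (1998, Theorem 8.11) gives one for symmetric losses and tight sequences, and Gassiat and Stoltz (2024) give one for quadratic losses. Pollard (2000) transfers the bound from a limit experiment, given a minimax equality there. To obtain the necessary condition through limit experiments, one would combine a representation theorem [van der Vaart (1991)] with an admissibility argument for location parameters [Blyth (1951), Brown (1966)].

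In this paper, we prove both parts of Takagi's theorem directly. We first take a weak limit of the estimator in the extended real line, under the true parameter only, and introduce a prior afterwards. Only an inequality has to survive the limit, so lower semicontinuity replaces Hájek's two lemmas and both truncations. The single inequality (3.3) then gives the lower bound and, by Fatou's lemma, the necessary condition. The assumptions on truncated risks give way to the elementary Lemma 3.1.

The individual devices are classical. The diffuse normal prior, and the comparison of its two rates, come from Blyth (1951) and Hájek (1972). The use of $e^{-x}\ge 1-x$ in Lemma 3.2 follows Takagi (1994). Joint limit points in a compactification belong to the theory of Le Cam (1972); see van der Vaart and Wellner (1996, Section 3.11), where they are combined with a normal prior to prove the symmetric lower bound. Lemma 3.1 and the Appendix use sign-change arguments in the manner of Karlin and Rubin (1956).

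Section 2 fixes notation and assumptions. Three lemmas are proved in Section 3 and the theorem in Section 4. Section 5 gives two examples, and the Appendix identifies the losses covered. Neither of these last two parts is used in the proof.

## 2. Notation and assumptions.

Let $(\mathcal X_n,\mathcal A_n,P_n(\cdot,\theta))$, $n\ge1$, be statistical experiments indexed by an open interval $\Theta\subset\mathbb R$. Independence of the observations is not required. Fix $t\in\Theta$, and put $P_n=P_n(\cdot,t)$ and $P_{n,h}=P_n(\cdot,t+h/\sqrt n)$; for each real $h$, the latter is defined for all large $n$. Expectations under these measures are written $E_n$ and $E_{n,h}$. Let $r_n(h)$ be the $P_n$-density of the absolutely continuous part of $P_{n,h}$.

**DEFINITION 2.1.** The experiments are LAN at $t$ if, for some $\gamma_t>0$,
$$r_n(h)=\exp\{h\Delta_{n,t}-\tfrac12\gamma_t^2h^2+Z_n(h,t)\},$$
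where $\mathcal L(\Delta_{n,t}\mid P_n)\to N(0,\gamma_t^2)$ and, for each $h$, $Z_n(h,t)\to0$ in $P_n$-probability.

Throughout, $Y$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, independent of all other variables. The loss function $\ell$ is subject to the following assumptions.

**ASSUMPTION A.**

(A1) $\ell$ is nonnegative, nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$.

(A2) $\int\ell(z)e^{-cz^2/2}\,dz<\infty$ for all $c>0$.

(A3) $\int z^2\ell(d-z)e^{-cz^2/2}\,dz<\infty$ for all $c>0$ and $d\in\mathbb R$.

**ASSUMPTION B.** The function $g(\beta)=E\,\ell(\beta-Y/\gamma_t)$ has a unique minimizer $\beta_0$ on $\mathbb R$.

We write $m=g(\beta_0)$, which is finite by (A2). Assumption A is Takagi's, and Assumption B is his condition (B1) for the single variance $1/\gamma_t^2$. His conditions (B2) and (B3), on the minimizers of truncated risks, are not assumed.

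Two normalizations are in force in the lemmas and in all proofs.

First, we take $\gamma_t=1$. This amounts to using the parameter $\gamma_t\theta$, the estimator $\gamma_tT_n$, the central sequence $\Delta_{n,t}/\gamma_t$ and the loss $\ell(\cdot/\gamma_t)$. The risks and $m$ are unchanged, and $\beta_0$ becomes $\gamma_t\beta_0$.

Second, we replace $\ell(z)$ by $\min\{\ell(z-),\ell(z),\ell(z+)\}$. This changes $\ell$ at no more than countably many points, preserves $g$ and the assumptions, and increases no risk. It therefore suffices to prove Theorem 4.1 for the new loss. We extend it to the compact space $\overline{\mathbb R}=[-\infty,\infty]$ by its limits at $\pm\infty$. Then $\ell:\overline{\mathbb R}\to[0,\infty]$ is lower semicontinuous, nonincreasing on $[-\infty,0]$ and nondecreasing on $[0,\infty]$. The formula for $g$ gives $g(\pm\infty)=\ell(\pm\infty)$.

Besides the theorems of Tonelli, Fatou and Slutsky, we use two basic facts on weak convergence in a separable metric space. A tight sequence has a weakly convergent subsequence (Prohorov). If $\xi_n\Rightarrow\xi$ and $f$ is lower semicontinuous with values in $[0,\infty]$, then $Ef(\xi)\le\liminf_n Ef(\xi_n)$ (portmanteau).

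## 3. Preliminary lemmas.

**LEMMA 3.1.** *We have $\ell(\pm\infty)>m$. Thus $\beta_0$ is the unique minimizer of $g$ on $\overline{\mathbb R}$.*

**PROOF.** Suppose that $\ell(\infty)\le m$. Then $\{z\in\mathbb R:\ell(z)>m\}$ is empty or a left half-line. The ratio $\varphi(z-\beta_0-1)/\varphi(z-\beta_0)$ is increasing in $z$. Let $\kappa$ be its value at the endpoint of the half-line, with $\kappa=0$ in the empty case. Comparing signs on each side of the endpoint gives
$$\{\ell(z)-m\}\,\varphi(z-\beta_0-1)\le\kappa\,\{\ell(z)-m\}\,\varphi(z-\beta_0),\qquad z\in\mathbb R.$$
Integration yields $g(\beta_0+1)-m\le\kappa\{g(\beta_0)-m\}=0$, contrary to Assumption B. The claim at $-\infty$ follows by reflection. □

For $\lambda>0$ and $\beta\in\overline{\mathbb R}$, put $g_\lambda(\beta)=E\,\ell(\beta-Y/\sqrt{1+\lambda})$.

**LEMMA 3.2.** *There is a finite $K$ such that $g_\lambda(\beta)\ge m-K\lambda$ for all $\lambda>0$ and $\beta\in\overline{\mathbb R}$.*

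**PROOF.** By Lemma 3.1, we can choose $A>0$ so that
$$\min\{\ell(-A),\ell(A)\}\Pr(|Y|\le A)\ge m.$$
If $|\beta|\ge2A$, restricting the expectation to $|Y|\le A$ shows that $g_\lambda(\beta)\ge m$.

If $|\beta|\le2A$, then $\ell(\beta-y)\le\ell(2A-y)+\ell(-2A-y)$. Since $\sqrt{1+\lambda}\,e^{-\lambda y^2/2}\ge1-\lambda y^2/2$, we obtain
$$g_\lambda(\beta)\ge g(\beta)-\frac\lambda2\int y^2\{\ell(2A-y)+\ell(-2A-y)\}\varphi(y)\,dy.$$
Here $g(\beta)\ge m$, and the integral is finite by (A3). □

**LEMMA 3.3.** *Let $(\Delta,S)$ be a random element of $\mathbb R\times\overline{\mathbb R}$ with $\Delta\sim N(0,1)$. Suppose that $\rho\le m$ and*
$$E\big[\ell(S-h)\,e^{h\Delta-h^2/2}\big]\le\rho\qquad\text{for all }h\in\mathbb R.\tag{3.1}$$
*Then $\rho=m$ and $S-\Delta=\beta_0$ almost surely.*

**PROOF.** For $\lambda>0$, put
$$c=1+\lambda,\qquad Q_\lambda=e^{\Delta^2/(2c)},\qquad G_\lambda=g_\lambda(S-\Delta/c).$$
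Then $Q_\lambda\ge1$ and $EQ_\lambda=\sqrt{c/\lambda}$. Multiply (3.1) by $\sqrt{c/(2\pi)}\,e^{-\lambda h^2/2}$ and integrate over $h$. Since
$$h\Delta-\frac{ch^2}{2}=\frac{\Delta^2}{2c}-\frac c2\Big(h-\frac\Delta c\Big)^2,$$
Tonelli's theorem gives
$$E[Q_\lambda G_\lambda]\le\rho\sqrt{c/\lambda}.\tag{3.2}$$
The variable $G_\lambda-m+K\lambda$ is nonnegative by Lemma 3.2. Hence
$$0\le E[G_\lambda-m+K\lambda]\le E[Q_\lambda(G_\lambda-m+K\lambda)]\le(\rho-m+K\lambda)\sqrt{c/\lambda}.\tag{3.3}$$

The two ends of (3.3) show that $\rho\ge m-K\lambda$ for every $\lambda>0$, so $\rho=m$. The right end is then $K\sqrt{c\lambda}$, which tends to $0$ with $\lambda$. By Fatou's lemma and the lower semicontinuity of $\ell$,
$$Eg(S-\Delta)=E\,\ell(S-\Delta-Y)\le\liminf_{\lambda\to0}E\,\ell\Big(S-\frac\Delta c-\frac Y{\sqrt c}\Big)=\liminf_{\lambda\to0}EG_\lambda\le m.$$
Lemma 3.1 now gives $S-\Delta=\beta_0$ almost surely. □

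## 4. Main theorem.

**THEOREM 4.1.** *Let the experiments be LAN at $t$, and let $\ell$ satisfy Assumptions A and B. For an arbitrary sequence of estimators $\{T_n\}$, put*
$$M_n(\delta)=\sup_{|\theta-t|<\delta}E_\theta\{\ell[\sqrt n(T_n-\theta)]\}.$$
*Then*
$$\lim_{\delta\to0}\liminf_{n\to\infty}M_n(\delta)\ \ge\ m=\frac{\gamma_t}{\sqrt{2\pi}}\int_{-\infty}^{\infty}\ell(\beta_0-y)\exp\{-\tfrac12\gamma_t^2y^2\}\,dy.\tag{4.1}$$
*If $\{T_n\}$ attains the bound, that is, if $\lim_{\delta\to0}\limsup_{n\to\infty}M_n(\delta)\le m$, then*
$$\sqrt n(T_n-t)-\frac{\Delta_{n,t}}{\gamma_t^2}-\beta_0\to0\quad\text{in }P_n\text{-probability}.\tag{4.2}$$

**PROOF.** Put $S_n=\sqrt n(T_n-t)$ and $R_n(h)=E_{n,h}\,\ell(S_n-h)$. Note that $R_n(h)\le M_n(\delta)$ whenever $|h|<\delta\sqrt n$. Suppose that, along some subsequence and for some $\rho\le m$,
$$\limsup_nR_n(h)\le\rho\qquad\text{for every }h\in\mathbb R.\tag{4.3}$$
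We claim that $\rho=m$ and that (4.2) holds along a further subsequence.

Since $\overline{\mathbb R}$ is compact, the pairs $(\Delta_{n,t},S_n)$ are tight in $\mathbb R\times\overline{\mathbb R}$ under $P_n$. Pass to a further subsequence along which they converge weakly to some $(\Delta,S)$. By LAN, $\Delta\sim N(0,1)$ and, for each $h$,
$$(S_n,r_n(h))\Rightarrow(S,e^{h\Delta-h^2/2}).$$
The function $(s,r)\mapsto\ell(s-h)r$, with $\infty\cdot0=0$, is nonnegative and lower semicontinuous on $\overline{\mathbb R}\times[0,\infty)$. Therefore
$$E\big[\ell(S-h)e^{h\Delta-h^2/2}\big]\le\liminf_nE_n[\ell(S_n-h)r_n(h)]\le\liminf_nR_n(h)\le\rho.$$
Lemma 3.3 gives $\rho=m$ and $S-\Delta=\beta_0$. Subtraction is continuous on $\mathbb R\times\overline{\mathbb R}$, so $S_n-\Delta_{n,t}\Rightarrow\beta_0$. This proves the claim.

Now let $\rho$ be the left side of (4.1), and suppose that $\rho\le m$. Choose increasing integers $n_j\ge j^4$ with
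$$M_{n_j}(1/j)\le\liminf_nM_n(1/j)+1/j.$$
Since $\sqrt{n_j}/j\to\infty$, (4.3) holds along $\{n_j\}$. Hence $\rho=m$, which proves (4.1).

If the bound is attained, (4.3) holds with $\rho=m$ along every subsequence. Every subsequence then has a further subsequence satisfying (4.2), and (4.2) follows. □

**REMARK 4.2.** Attainment has the same meaning here as in Takagi's proof, where excess risk along a subsequence is taken to contradict it. If one assumes only equality in (4.1), the proof above gives (4.2) along a subsequence. Section 5.2 shows that it can then fail for the full sequence.

**REMARK 4.3.** The proof also gives the sharper bound $\sup_I\liminf_n\max_{h\in I}R_n(h)\ge m$, where $I$ ranges over the finite subsets of $\mathbb R$. Call the left side $\rho$, suppose that $\rho\le m$, and choose increasing $n_j$ with $R_{n_j}(h)\le\rho+1/j$ at the first $j$ rationals of a fixed enumeration. A limit point then satisfies (3.1) for rational $h$, and hence, by Fatou's lemma, for all $h$. Lemma 3.3 gives $\rho=m$.

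## 5. Examples.

We compute the shift for a nonconvex loss function and then illustrate Remark 4.2.

### 5.1. *Step loss function.*

For positive constants $c_1,c_2,u,v$, let
$$\ell(z)=c_1\mathbf 1\{z>u\}+c_2\mathbf 1\{z<-v\}.$$
Assumption A holds, and
$$g(\beta)=c_1\Phi(\gamma_t(\beta-u))+c_2\Phi(-\gamma_t(\beta+v)).$$
The derivative $g'(\beta)$ has the sign of $\beta-\beta_0$, where
$$\beta_0=\frac{u-v}2+\frac{\log(c_2/c_1)}{\gamma_t^2(u+v)}.$$
Thus Assumption B holds, and the bound is $g(\beta_0)$.

### 5.2. *Alternating estimators.*

Let $\bar X_n$ be the mean of $n$ independent $N(\theta,1)$ observations, so that $\gamma_t=1$ and $\Delta_{n,t}=\sqrt n(\bar X_n-t)$. Put $T_n=\bar X_n+\beta_0/\sqrt n$ for even $n$, and $T_n=\bar X_n+(\beta_0+1)/\sqrt n$ for odd $n$. Then $M_n(\delta)$ alternates between $m$ and $g(\beta_0+1)>m$. Equality holds in (4.1), but (4.2) fails along the odd integers. Li (2026) discusses the distinction between lower and upper limits with a similar example.

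## APPENDIX

Here we express Assumption B directly in terms of the loss function.

**THEOREM A.1.** *Let $\ell$ satisfy Assumption A, and put $\ell_0=\inf_{z\ne0}\ell(z)$. Then Assumption B holds if and only if $\ell(-\infty)>\ell_0$ and $\ell(\infty)>\ell_0$.*

**PROOF.** Necessity follows from Lemma 3.1, since $m\ge\ell_0$.

Conversely, by (A1) there are measures $\mu_+$ on $[0,\infty)$ and $\mu_-$ on $(-\infty,0]$ such that
$$\ell(z)=\ell_0+\mu_+((-\infty,z))+\mu_-((z,\infty))$$
for almost all $z$. Both are nonzero by hypothesis. Since $\ell_0=\min\{\ell(0-),\ell(0+)\}$, at most one has an atom at $0$, and by reflection we may suppose that $\mu_+$ has none. Tonelli's theorem gives
$$g(\beta)=\ell_0+\int\Phi(\beta-z)\,\mu_+(dz)+\int\Phi(z-\beta)\,\mu_-(dz).$$
By (A1) and (A2), $\ell(z)=O(e^{z^2/4})$ as $|z|\to\infty$. We may therefore differentiate under the integrals to obtain
$$\frac{g'(\beta)}{\varphi(\beta)}=\int e^{\beta z-z^2/2}\,\mu_+(dz)-\int e^{\beta z-z^2/2}\,\mu_-(dz).$$
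As $\beta$ runs over $\mathbb R$, the first integral increases strictly from $0$ to $\infty$, while the second is positive and nonincreasing. Hence $g'$ has exactly one zero, at which it changes from negative to positive. □
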